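# The Exact Asymptotic Size of the Hansen-Jagannathan Test With Weak (Proxy) Factors in Homoskedastic Linear Asset Pricing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hansen-Jagannathan (HJ) specification test can reject a correct model too often when (proxy) factors are weak. We determine when this happens, and by how much, for i.i.d. homoskedastic returns, a fixed number of assets and a long sample. Let $k$ be the number of overidentifying restrictions and $c$ the $\chi^2_k$ critical value. The size of the test is exactly $\mathbb P(R+R^2/Z^2>c)$, with independent $R\sim\chi^2_k$ and $Z\sim N(0,1)$. The distortion comes entirely from the estimated critical value. It is governed by an index $s$ of the volatility of the stochastic discount factor, which is close to the Sharpe ratio implied by the factors. If $k\ge2$ and $c\ge12.5$ (at the 5% level, $k\ge6$), the unmodified test has correct size for factors of every strength if and only if $s^2\le1/c$. If $k$ then grows, the distortion vanishes exactly when $s^2\sqrt k\to0$.

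## 1 Introduction

The distance of Hansen and Jagannathan (1997), with the critical values of Jagannathan and Wang (1996), is a standard tool for testing linear asset pricing models. Kong (2023) shows that this test can over-reject in large samples when the observed factors are weak proxies for the priced ones. That paper states that the null rejection probability tends to one as the number of assets grows, and proposes two replacement tests. It also attributes rejections of a four-factor model to the weakness of the momentum factor.

This leaves open a question that matters for reading published HJ tests. For a given number of assets, *when can weak factors invalidate the conventional test, and how large can the damage be?* This paper answers it for i.i.d. homoskedastic models, with no restriction on the number of weak factors, their strength, or the omitted factor structure.

Our *first result* is that weak factors do not inflate the HJ statistic. Its null distribution is asymptotically dominated by the one that applies under strong identification. Over-rejection arises because the critical value uses an underestimate of the second moment of the stochastic discount factor (SDF).

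Our *second result* is the exact size of the conventional test. At the nominal 5% level it is 34% with one overidentifying restriction and 91% with eight. A single weak proxy comes arbitrarily close to this worst case.

Our *third and main result* is the exact size under a bound $s$ on SDF volatility. The test over-rejects for some factor strengths whenever $s^2>1/c$. If $s^2\le1/c$, $k\ge2$ and $c\ge12.5$, it is already identification robust and needs no correction. We also derive the limit of the size as the number of assets grows.

These results add to a literature that mostly studies one configuration of factor strengths at a time. Kan and Zhou (2004) derive the distribution of the sample HJ distance under normality, and we use their observation that the weighting matrix can be replaced by the residual covariance matrix. Gospodinov et al. (2014) obtain the limit of the HJ test with an exactly useless factor, and Gospodinov et al. (2017) show that such a factor destroys the power of the continuously updated $\mathcal J$ test. Guggenberger et al. (2012) prove a chi-square bound for the minimized Anderson-Rubin statistic under homoskedasticity. Our first result is a counterpart of that bound for the HJ criterion.

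The instrumental variables analogue of the HJ test is the Sargan test. Staiger and Stock (1997), Davidson and MacKinnon (2015) and Lane and Windmeijer (2025) represent its weak-instrument distribution in terms of Gaussian variables and study its rejection rates numerically. We are not aware of an exact size formula or a validity threshold for either test. The idea of asking for such a threshold comes from Lee et al. (2022) and Angrist and Kolesár (2024), who find that the just-identified 5% $t$-test is valid when the endogeneity correlation is below 0.565. Bounding SDF volatility is the good-deal idea of Cochrane and Saá-Requejo (2000).

Section 2 sets up the model and bounds the HJ statistic. Sections 3 and 4 give the size of the test with limited and with large $N$. Section 5 discusses empirical implications, and the appendices contain the proofs.

We write $M_X=I-X(X'X)^{-1}X'$, $\iota$ for the $N\times1$ vector of ones, and $\phi,\Phi$ for the standard normal density and distribution function. The variables $R\sim\chi^2_k$, $Z\sim N(0,1)$ and $U_\tau\sim\chi^2_{k+1}(\tau)$, where $\tau$ is the noncentrality, are independent.

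## 2 Models and Problems

### 2.1 Baseline model setting

We observe $N$ gross returns $r_t$ and $K\ge1$ (proxy) factors $g_t$ for $t=1,\dots,T$, with $k=N-K-1\ge1$. Let $G_t=(1,g_t')'$ and write the linear projection as
$$r_t=BG_t+u_t,\qquad Q=\mathbb E G_tG_t',\qquad \Sigma=\mathbb E u_tu_t'.$$

**Assumption 2.1.** (i) The $(r_t,g_t)$ are i.i.d., $Q$ and $\Sigma$ are positive definite, and $\mathbb E\|Q^{-1/2}G_t\|^8+\mathbb E\|\Sigma^{-1/2}u_t\|^8\le C$, where the constant $C$ is large enough to admit Gaussian data. (ii) $\mathbb E(G_tG_t'\otimes u_tu_t')=Q\otimes\Sigma$.

Part (ii) is what we mean by homoskedasticity. It holds if $\mathbb E(u_tu_t'\mid g_t)=\Sigma$, and a condition of this type is used in Theorem 3.3 of Kong (2023). The matrix $B$ may have any rank, and $\Sigma$ may contain omitted factors of any strength.

Let $\mathcal P$ be the set of laws that satisfy Assumption 2.1 and are correctly specified. That is, some SDF $m_t=G_t'\theta$ satisfies
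$$\mathbb E(r_tm_t)=BQ\theta=\iota. \tag{1}$$

Put $q_T=T^{-1}\sum_t r_tG_t'$ and $\widehat Q_r=T^{-1}\sum_t r_tr_t'$. The HJ statistic is
$$\widehat\delta^2=\min_\theta\,(\iota-q_T\theta)'\widehat Q_r^{-1}(\iota-q_T\theta),$$
with minimizer $\widehat\theta$. Let $\widehat S$ be the sample second moment matrix of $\iota-r_tG_t'\widehat\theta$, and let
$$\widehat W=\widehat Q_r^{-1}-\widehat Q_r^{-1}q_T(q_T'\widehat Q_r^{-1}q_T)^{-1}q_T'\widehat Q_r^{-1}.$$
The conventional critical value $\widehat c$ is the $1-\alpha$ quantile of a sum of $k$ independent $\chi^2_1$ variables, weighted by the nonzero eigenvalues of $\widehat S\widehat W$. For $\mathcal P'\subset\mathcal P$ we define
$$\operatorname{Size}(\mathcal P')=\limsup_{T\to\infty}\ \sup_{\mathbb P\in\mathcal P'}\mathbb P(T\widehat\delta^2>\widehat c).$$
Throughout, $c$ is the $1-\alpha$ quantile of $\chi^2_k$.

### 2.2 Problems and asymptotic properties

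We first reduce the problem to a Gaussian regression. Given a law in $\mathcal P$ and a solution of (1), put $\sigma^2=\mathbb Em_t^2$. Choose $A$ with $AA'=Q$ and $A'\theta=(\sigma,0,\dots,0)'$, and define
$$y=\sqrt T\,\Sigma^{-1/2}\iota/\sigma,\qquad X=(x_1,X_2)=\sqrt T\,\Sigma^{-1/2}BA+\Xi,$$
where $\Xi$ is $N\times(K+1)$ with independent $N(0,1)$ entries. By (1), $\mathbb Ex_1=y$. Regress $y$ on $X$. Let $b=(b_1,b_2')'$ be the coefficients, $D$ the residual sum of squares, and $S=D/\|b\|^2$.

**Lemma 2.1.** *Let $L=\|M_{X_2}y\|$. With $(Z,R)$ independent of $X_2$,*
$$D=D(L):=\frac{L^2R}{(L+Z)^2+R},\qquad b_1=b_1(L):=\frac{L(L+Z)}{(L+Z)^2+R},\qquad S\le R+\frac{R^2}{(L+Z)^2}.$$
*For all fixed $L>0$ and $x>0$, $\mathbb P(D(L)>x)\le\mathbb P(R>x)$.*

Proof: See Appendix A.

**Lemma 2.2.** *Along any sequence of laws in $\mathcal P$, the statistics can be coupled with $\Xi$ so that*
$$T\widehat\delta^2/\sigma^2=D\,(1+o_p(1)),\qquad T\widehat\delta^2/\widehat c=(S/c)(1+o_p(1)).$$

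Proof: See Appendix A.

Under strong identification $T\widehat\delta^2\to_d\sigma^2\chi^2_k$. The next theorem shows that this case is least favorable.

**Theorem 2.3.** *Fix $\bar\sigma>0$ and $x>0$.*

*(i) With the supremum over laws in $\mathcal P$ for which a solution of (1) has $\mathbb Em_t^2\le\bar\sigma^2$,*
$$\limsup_T\ \sup\ \mathbb P(T\widehat\delta^2>\bar\sigma^2x)=\mathbb P(R>x).$$

*(ii) Under any fixed misspecified law that satisfies Assumption 2.1, $\mathbb P(T\widehat\delta^2>\bar\sigma^2x)\to1$.*

*(iii) Suppose (1) holds, the $u_t$ are i.i.d. Gaussian and independent of the factors, $T\ge N+K+1$, and $\widehat Q=T^{-1}\sum_tG_tG_t'$ is nonsingular. Let $\sigma_T^2=\theta'Q\widehat Q^{-1}Q\theta$. Conditionally on the factors, $\widehat\delta^2/\sigma_T^2$ is stochastically dominated by a ratio $\chi^2_k/\chi^2_{T-N+1}$ of independent variables.*

Proof: See Appendix A.

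The HJS test of Kong (2023) assumes a compact parameter space, which gives a bound $\bar\sigma$. Under such a bound, rejecting when $T\widehat\delta^2>\bar\sigma^2c$ has asymptotic size exactly $\alpha$ and is consistent even with useless factors. It needs no Bonferroni step or grid search. It is conservative when $\sigma<\bar\sigma$, and we do not claim that it is uniformly more powerful than the HJS test.

## 3 Size of the HJ test with limited N

### 3.1 Unrestricted risk premia

Define
$$\pi_k(\ell)=\mathbb P\Big(R+\frac{R^2}{(\ell+Z)^2}>c\Big),\qquad \ell\ge0.$$
This function decreases to $\alpha$ as $\ell$ grows, because $|\ell+Z|$ is stochastically increasing in $\ell$.

We also use the following case of the proxy model of Kong (2023):
$$r_t=\iota\lambda_0+\beta\lambda_f+\beta f_t+e_t,\qquad f_t=\operatorname{diag}(1,\dots,1,d/\sqrt T)\,g_t+v_t. \tag{2}$$
Here $g_t\sim N(0,I_K)$, $v_t$ and $e_t$ are independent centered Gaussian vectors with fixed positive definite covariance matrices. The matrix $(\iota,\beta)$ has full column rank, and $\lambda_0$, $\lambda_{f,K}$ and $d$ are nonzero. Put $B_1=\Sigma^{-1/2}(\iota\lambda_0+\beta\lambda_f,\beta_1,\dots,\beta_{K-1})$.

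**Theorem 3.1.** *(i) In model (2), the rejection probability of the HJ test converges to $\pi_k(\ell)$, where $\ell=|d|\,\|M_{B_1}\Sigma^{-1/2}\beta_K\|$.*

*(ii) $\operatorname{Size}(\mathcal P)=\pi_k(0)$. This number is less than one, equals $\alpha e^{c/2}$ when $k=1$, and tends to one as $k\to\infty$.*

Proof: See Appendix A.

The number of factors matters only through $k$. As $d\to0$, model (2) approaches a misspecified model with a useless factor, and the limit law at $\ell=0$ corresponds to that case in Gospodinov et al. (2014). The new point is that this law is least favorable among all *correct* models.

### 3.2 Bounded SDF volatility

In model (2) the SDF variance diverges, since a weak proxy has to carry a fixed risk premium. We now exclude this.

Let $\omega=\Sigma^{-1}\iota/(\iota'\Sigma^{-1}\iota)$ be the portfolio with minimum residual variance, and let $p_t=\omega'BG_t$ be its fitted gross return. By (1), $\mathbb E(m_tp_t)=1$. For $s>0$, let $\mathcal P(s)$ consist of the laws in $\mathcal P$ such that, for some solution of (1),
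$$\mathbb Em_t^2\cdot\mathbb Ep_t^2\le1+s^2\qquad\text{and}\qquad\operatorname{Var}(\omega'u_t)\le\mathbb Ep_t^2. \tag{3}$$

The second condition is mild for gross returns, where $\mathbb Ep_t^2$ is near one. If $p_t$ is constant, the first condition says $\operatorname{sd}(m_t)/\mathbb Em_t\le s$. The left side is then the Sharpe ratio $(\lambda_g'\operatorname{Var}(g_t)^{-1}\lambda_g)^{1/2}$ implied by the factor risk premia $\lambda_g$.

In general, the first condition bounds the $L^2$ angle between $m_t$ and $p_t$ by $\arctan s$. When both have positive means, it therefore holds if
$$\arctan\frac{\operatorname{sd}(m_t)}{\mathbb Em_t}+\arctan\frac{\operatorname{sd}(p_t)}{\mathbb Ep_t}\le\arctan s.$$
The second term is a few hundredths for typical monthly portfolio returns.

Define
$$\Psi_s(L)=\frac{D(L)}{b_1(L)^2+(1-b_1(L))^2/s^2},\qquad \rho_k(s)=\sup_{\tau\ge0}\ \mathbb P\big(\Psi_s(\sqrt{U_\tau}/s)>c\big).$$

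**Theorem 3.2.** *For every $K\ge1$, $k\ge1$ and $s>0$,*
$$\operatorname{Size}(\mathcal P(s))=\rho_k(s),\qquad \alpha\le\rho_k(s)\le\mathbb P\big((1+s^2)R>c\big).$$

Proof: See Appendix A.

The search over all loadings, risk premia and covariance matrices thus reduces to a search over one scalar. This lets us locate the exact point at which the test fails.

**Theorem 3.3.** *(i) For every $k\ge1$ and $\alpha\in(0,1)$, if $s^2>1/c$ then $\operatorname{Size}(\mathcal P(s))>\alpha$.*

*(ii) Suppose $k\ge2$ and $c\ge12.5$. If $s^2\le1/c$ then $\operatorname{Size}(\mathcal P(s))=\alpha$.*

Proof: See Appendix B.

The conditions on $k$ and $c$ in part (ii) hold for $k\ge6$ at the 5% level and for $k\ge4$ at the 1% level. We do not prove sufficiency outside these conditions.

The threshold balances two effects. Noise in $\widehat\theta$ raises the estimated SDF variance, and hence the critical value. Attenuation of $\widehat\theta$ lowers it, by an amount proportional to $s^2$. Near the rejection boundary and for large $\tau$, the two effects cancel at $s^2c=1$.

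## 4 Size of the HJ test with large N

Corollary 2.2.2 of Kong (2023) lets $T\to\infty$ first and then $N\to\infty$. We take limits in the same order, with $\alpha$ fixed.

**Theorem 4.1.** *Let $k\to\infty$.*

*(i) If $s_k^2\sqrt k\to\xi\in[0,\infty]$, then*
$$\operatorname{Size}(\mathcal P(s_k))\to\Phi\Big(\frac{\xi}{4\sqrt2}-\Phi^{-1}(1-\alpha)\Big).$$

*(ii) Fix $s>0$ and $\gamma>0$, and let $\gamma^*=(1+\sqrt{1+s^2})/2$. The asymptotic size over $\mathcal P(s)$ of the test $T\widehat\delta^2>\gamma\widehat c$ tends to zero if $\gamma>\gamma^*$ and to one if $\gamma<\gamma^*$.*

Proof: See Appendix A.

A rejection probability that tends to one is therefore a correct description of the worst case. The presence of a weak factor is not enough to produce it: one also needs $s^2\sqrt k\to\infty$.

## 5 Empirical implications

Table 1 evaluates $\pi_k(0)$ by numerical integration. It also lists the rejection frequencies for the weaker proxy at $T=10{,}000$ in Table 1 of Kong (2023). Those designs are already close to the worst possible ones.

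| $k$ | 1 | 2 | 3 | 8 | 13 |
|---|---|---|---|---|---|
| Size $\pi_k(0)$ | 0.34 | 0.52 | 0.64 | 0.91 | 0.98 |
| Simulated in Kong (2023) | – | – | 0.52 | 0.89 | 0.88 |
| Largest valid $s$, from Theorem 3.3 | – | – | – | 0.254 | 0.211 |

*Table 1: The HJ test at the nominal 5% level.*

The empirical application in Kong (2023) tests a four-factor model on 25 portfolios, so $k=20$ and $c=31.41$. The 5% test has correct size for $s\le0.178$, which is about 0.6 on an annual scale. For $s=0.3$, Theorem 3.2 bounds its size by 9.2%.

The reported HJ $p$-value for that model is 0.000. A nominal $p$-value below 0.0005 corresponds to the $\chi^2_{20}$ critical value 47.50. By Theorem 3.2 it remains significant at 5% whenever $1+s^2\le47.50/31.41$. This covers monthly $s$ up to 0.71, or about 2.5 on an annual scale.

Under Assumption 2.1 and in large samples, weakness of the momentum factor can thus explain this rejection only if the SDF is extremely volatile. This calculation does not address heteroskedasticity or the small-sample distortions documented by Ahn and Gadarowski (2004).

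## 6 Conclusions

In i.i.d. homoskedastic models, weak (proxy) factors cause over-rejection only through the critical value of the HJ test. The worst-case size has a simple formula, and a bound on SDF volatility determines how much of the distortion survives. For $k\ge2$ and $c\ge12.5$, none survives exactly when $s^2\le1/c$. These results do not cover general heteroskedasticity.

## Appendix A: Proofs related to Sections 2, 3 and 4

**Proof of Lemma 2.1.** Write $x_1=y+\xi_1$. Given $X_2$, the vector $M_{X_2}\xi_1$ is standard normal on a space of dimension $k+1$. Let $Z$ be its coordinate along $M_{X_2}y$, and let $R$ be the squared length of the remainder. Regressing $M_{X_2}y$ on $M_{X_2}x_1$ gives the formulas for $D$ and $b_1$. The bound on $S$ is $S\le D/b_1^2$.

For the last claim, the probability is zero if $L^2\le x$. Otherwise put $a=\sqrt{x/(L^2-x)}$ and $w_0=(L^2-x)/L$. Then
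$$q(L):=\mathbb P(D(L)>x)=\mathbb P(\sqrt R>a|L+Z|),\qquad \frac{da}{dL}=-\frac a{w_0}.$$
Let $g(r)\propto r^{k-1}e^{-r^2/2}$ be the density of $\sqrt R$. Differentiating under the integral gives
$$q'(L)=\frac a{w_0}\int\phi(w-L)\,g(a|w|)\operatorname{sgn}(w)\,(w-w_0)\,dw.$$
The function $\phi(w-L)e^{-a^2w^2/2}$ is proportional to the density of a normal variable $V$ with mean $L/(1+a^2)=w_0$. Hence $q'(L)$ is a positive multiple of $\operatorname{Cov}(V,\operatorname{sgn}(V)|V|^{k-1})$. This is nonnegative, because both arguments are nondecreasing in $V$. So $q(L)\le q(\infty)=\mathbb P(R>x)$. ∎

**Proof of Lemma 2.2.** Replace $(r_t,G_t,\iota)$ by $(\Sigma^{-1/2}r_t,A^{-1}G_t,\tilde\iota)$, where $\tilde\iota=y/\sqrt T$. This divides $\widehat\delta^2$ and $\widehat c$ by $\sigma^2$, and makes $Q$ and $\Sigma$ identity matrices.

Let $\widehat B$, $\widehat u_t$ and $\widehat\Sigma=T^{-1}\sum_t\widehat u_t\widehat u_t'$ come from the time series regression, and put $\Xi_T=\sqrt T(\widehat B-B)$. By Assumption 2.1, Lyapunov's central limit theorem and Chebyshev's inequality, $\Xi_T\to_d\Xi$. Also $\widehat Q$, $\widehat\Sigma$ and $T^{-1}\sum_tG_tG_t'\otimes\widehat u_t\widehat u_t'$ converge in probability to identity matrices. By Skorokhod's representation we may take all this convergence to be almost sure.

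*Step 1.* Let $\nu$ be the smallest singular value of $M_yX$. Then $\nu^{-2}\le\sum_jd_j^{-2}$, where $d_j$ is the distance of column $j$ of $M_yX$ from the span of the other columns. Given those columns, $d_j^2$ is noncentral $\chi^2_k$. Hence $1/\nu=O_p(1)$ whatever $B$ is. In particular, $\widehat B$ has full column rank with probability tending to one.

*Step 2.* Let the $k$ columns of $H$ span the null space of $\widehat B'$. Since $q_T=\widehat B\widehat Q$ and $\widehat Q_r=\widehat B\widehat Q\widehat B'+\widehat\Sigma$, we have $\widehat Q_rH=\widehat\Sigma H$. Therefore
$$\widehat W=H(H'\widehat\Sigma H)^{-1}H',\qquad \widehat\delta^2=\tilde\iota'\widehat W\tilde\iota,\qquad \tilde\iota-q_T\widehat\theta=\widehat\Sigma\widehat W\tilde\iota. \tag{4}$$
So $\widehat b=\widehat Q\widehat\theta$ minimizes $F_T(v)=\|\widehat\Sigma^{-1/2}(y-\sqrt T\widehat Bv)\|^2$, and the minimum is $T\widehat\delta^2$.

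Let $F(v)=\|y-Xv\|^2$, which is at least $\nu^2\|v\|^2$. Since $\|(\Xi_T-\Xi)v\|\le\nu^{-1}\|\Xi_T-\Xi\|F(v)^{1/2}$, we get $\sup_v|F_T(v)/F(v)-1|=o_p(1)$. This proves the first claim.

*Step 3.* The same uniform bound gives
$$\nu^2\|\widehat b-b\|^2\le F(\widehat b)-D=o_p(1)\,S\,\|b\|^2.$$
By Lemma 2.1, $S=O_p(1)$. Hence $\|\widehat\theta\|^2=\|b\|^2(1+o_p(1))$.

Normalize $H'\widehat\Sigma H=I_k$. The weights that define $\widehat c$ are the eigenvalues of $H'\widehat SH$. Since $\sum_t\widehat u_tG_t'=0$,
$$H'\widehat SH=H'\tilde\iota\tilde\iota'H+T^{-1}\sum_t(G_t'\widehat\theta)^2H'\widehat u_t\widehat u_t'H=\|\widehat\theta\|^2(I_k+o_p(1)),$$
where the first term has norm $\widehat\delta^2=O_p(\|b\|^2/T)$. So $\widehat c=c\|b\|^2(1+o_p(1))$. ∎

**Proof of Theorem 2.3.** (i) The upper bound follows from the two lemmas. It is attained at any fixed law with $B$ of full column rank and $\sigma=\bar\sigma$, since then $L\to_p\infty$.

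(ii) Standardize so that $Q=I$ and $\Sigma=I$, and let $\tilde\iota$ be the transformed price vector. Rotate $G_t$ so that $B=(B_0,0)$, with $B_0$ of full column rank. By (4), $\widehat\delta^2\to_d\|M_{(B_0,\Xi_0)}\tilde\iota\|^2$, where $\Xi_0$ collects the columns of $\Xi$ in the zero block. This limit is almost surely positive, because $\tilde\iota$ is outside the span of $B_0$ and $K+2\le N$.

(iii) Condition on the factors and replace $(Q,\theta)$ by $(\widehat Q,\widehat Q^{-1}Q\theta)$. After standardizing, $\sqrt T\widehat B$ has exactly the law of $X$. It is independent of $T\widehat\Sigma$, which is standard Wishart with $T-K-1$ degrees of freedom. Take $H$ orthonormal in (4). For a $k\times k$ standard Wishart matrix $V$ with $n$ degrees of freedom and a fixed $v\ne0$, $v'v/v'V^{-1}v\sim\chi^2_{n-k+1}$. Thus $\widehat\delta^2/\sigma_T^2=D/\chi^2_{T-N+1}$ with an independent denominator, and Lemma 2.1 applies. ∎

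**Proof of Theorem 3.1.** (i) The ratio $S$ is unchanged by rescaling $y$ or rotating the columns of $X$. We may therefore take $y=\Sigma^{-1/2}\iota$ and $X=(\sqrt TB_1+\Xi_1,\,x)$, where $x\sim N(d\Sigma^{-1/2}\beta_K,I)$.

Put $y_\perp=M_{B_1}y$ and $x_\perp=M_{B_1}x$. The first $K$ coefficients tend to zero. The last one tends to $x_\perp'y_\perp/\|x_\perp\|^2$, and $D\to\|M_{x_\perp}y_\perp\|^2$.

Now $y_\perp=-(\lambda_{f,K}/\lambda_0)M_{B_1}\Sigma^{-1/2}\beta_K\neq0$. So $x_\perp$ has coordinate $\pm(\ell+Z)$ along $y_\perp$ and squared length $R$ orthogonal to it. Hence $S\to_dR+R^2/(\ell+Z)^2$, and Lemma 2.2 applies.

(ii) The two lemmas and the monotonicity of $\pi_k$ give $\operatorname{Size}(\mathcal P)\le\pi_k(0)$. Letting $d\to0$ in part (i) gives equality.

The event $R+R^2/Z^2\le c$ has positive probability. This probability vanishes as $k\to\infty$, because $R/c\to_p1$ and $R/Z^2\to_p\infty$. For $k=1$, polar coordinates give
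$$\pi_1(0)=\frac2\pi\int_0^{\pi/2}e^{-(c/2)\cot^2v}\,dv=2e^{c/2}\Phi(-\sqrt c)=\alpha e^{c/2}.$$
Here we used the formula $\Phi(-x)=\pi^{-1}\int_0^{\pi/2}e^{-x^2/(2\sin^2v)}dv$ for $x\ge0$ (Craig, 1991). ∎

**Proof of Theorem 3.2.** *Upper bound.* Take any sequence of laws in $\mathcal P(s)$. The vector $(\mathbb EX)'y/\|y\|^2=\sigma A'B'\omega$ has first entry one and squared norm $\mathbb Em_t^2\,\mathbb Ep_t^2\le1+s^2$. By (3) we also have $\|y\|^{-2}=\sigma^2\operatorname{Var}(\omega'u_t)/T\le(1+s^2)/T$. Hence $x_1'y/\|y\|^2\to_p1$, and $h=X_2'y/\|y\|^2$ satisfies $\|h\|\le s+o_p(1)$.

The normal equations give $y'Xb=\|y\|^2-D$. Since $D=O_p(1)$ and $|1-b_1|\le1+|Z|/\sqrt R$, it follows that
$$h'b_2=1-b_1+o_p(1). \tag{5}$$
Note that $b_1^2+(1-b_1)^2/s^2\ge1/(1+s^2)$. So (5) and the Cauchy-Schwarz inequality give $S\le\Psi_s(L)+o_p(1)$.

It remains to describe $L$. By partitioned inversion,
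$$L^{-2}=\|y\|^{-2}+h'(X_2'M_yX_2)^{-1}h=\|y\|^{-2}+\|h\|^2/U,$$
where $U$ is the squared distance of $M_yX_2h/\|h\|$ from the subspace $\{M_yX_2v:v\perp h\}$. The vector $h$ is independent of $M_yX_2$. Given $h$ and that subspace, $U$ is therefore noncentral chi-square with $(N-1)-(K-1)=k+1$ degrees of freedom.

Put $U'=U\max(1,s^2/\|h\|^2)$, so that $L^{-2}=s^2/U'+o_p(1)$. For $a\ge1$, a normal law with covariance $aI$ is a location mixture of normal laws with covariance $I$. Hence the law of $U'$ is a mixture of the laws of $U_\tau$. As a function of $X_2$, $U'$ is independent of $(Z,R)$.

With $\epsilon=1/L$,
$$\Psi_s=R\,\frac{(1+\epsilon Z)^2+\epsilon^2R}{(1+\epsilon Z)^2+\epsilon^2\{Z+\epsilon(Z^2+R)\}^2/s^2}. \tag{6}$$
This is continuous on $\epsilon\ge0$, $R>0$, and $1/U'$ is tight. So $S\le\Psi_s(\sqrt{U'}/s)+o_p(1)$.

For fixed $\epsilon$ and almost every $Z$, (6) is a nonconstant rational function of $R$. Every subsequential limit law of $\Psi_s(\sqrt{U'}/s)$ is therefore atomless, and the $o_p(1)$ terms do not affect limiting probabilities. By Lemma 2.2, $\operatorname{Size}(\mathcal P(s))\le\rho_k(s)$.

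*Lower bound.* Take independent $g_t\sim N(0,I_K)$ and $u_t\sim N(0,I_N)$, and orthonormal vectors $v_1,\dots,v_K$ orthogonal to $\iota$. Set
$$\beta_K=v_K\sqrt{\tau/((1+s^2)T)},\qquad B=(\iota+s\beta_K,\,v_1,\dots,v_{K-1},\,\beta_K).$$
Then $m_t=1-sg_{K,t}$ satisfies (1) and $p_t=1$, so this law is in $\mathcal P(s)$.

We can choose $A$ so that the columns of $X_2$ have means $\sqrt Tv_1,\dots,\sqrt Tv_{K-1}$ and $sy+\sqrt\tau v_K$. Then $h\to_p(0,\dots,0,s)'$ and $L\to_d\sqrt{U_\tau}/s$.

From $\|M_yXb\|^2\le D$ we get $b=O_p(1)$. The same inequality then shows that the first $K-1$ entries of $b_2$ are $O_p(T^{-1/2})$. By (5), $S\to_d\Psi_s(\sqrt{U_\tau}/s)$. Taking the supremum over $\tau$ gives $\operatorname{Size}(\mathcal P(s))\ge\rho_k(s)$.

Letting $\tau\to\infty$ shows $\rho_k(s)\ge\alpha$. The last inequality of the theorem follows from $\Psi_s(L)\le(1+s^2)D(L)$ and Lemma 2.1. ∎

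**Proof of Theorem 4.1.** Put $z=Z/\sqrt{U_\tau}$, $x=(R+Z^2)/U_\tau$ and $x_\tau=(k+1)/(k+1+\tau)$. Uniformly in $\tau$, both $z$ and $x-x_\tau$ are $O_p(k^{-1/2})$. By (6), uniformly in $\tau$ and in bounded $s$,
$$\Psi_s=R\,\frac{1+2sz+s^2x}{(1+sz)^2+(z+sx)^2}=R\Big\{\frac{1+s^2x_\tau}{1+s^2x_\tau^2}+O_p\big(sk^{-1/2}+k^{-1}\big)\Big\}.$$
As $\tau$ varies, $x_\tau$ covers $(0,1]$. The last fraction has maximum $\gamma^*=(1+\sqrt{1+s^2})/2$, attained at $x_\tau=1/(1+\sqrt{1+s^2})$.

Part (ii) follows because $R/c\to_p1$ and the proof of Theorem 3.2 holds with $\gamma c$ in place of $c$.

For part (i) with $\xi<\infty$, the remainder is $o_p(k^{-1/2})$ and $\gamma^*=1+\xi/(4\sqrt k)+o(k^{-1/2})$. The claim follows from $(R-k)/\sqrt{2k}\to_dN(0,1)$. The case $\xi=\infty$ follows because $\mathcal P(s)$ increases with $s$. ∎

## Appendix B: Proof of Theorem 3.3

Symbols introduced in this appendix are local to it. With $v=R/(L+Z)$, rearranging (6) shows that
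$$\Psi_s(L)>c\iff R-c+v^2>\frac{c}{s^2L^2}(Z+v)^2. \tag{7}$$

**Part (i).** Let $L\to\infty$. Outside an event of probability $o(L^{-2})$, both $|Z|$ and $R$ are at most $L^{1/4}$. On that set, $L^2v^2=R^2+o(1)$ and $(Z+v)^2=Z^2+o(1)$ uniformly. So (7) lies between the two events $R>c+L^{-2}\{cZ^2/s^2-c^2\pm o(1)\}$. With $f$ the $\chi^2_k$ density,
$$\mathbb P(\Psi_s(L)>c)=\alpha+f(c)\,(c^2-c/s^2)\,L^{-2}+o(L^{-2}).$$
If $s^2>1/c$, there are $a,L_0>0$ such that this is at least $\alpha+aL^{-2}$ for all $L\ge L_0$.

Now set $L=\sqrt{U_\tau}/s$ and let $\tau\to\infty$. Then $\mathbb E(L^{-2};L\ge L_0)$ is of order $1/\tau$, while $\mathbb P(L<L_0)$ is exponentially small. Hence $\rho_k(s)>\alpha$.

**Part (ii).** By Theorem 3.2 and monotonicity in $s$, it suffices to show $\mathbb P(\Psi_s(L)>c)\le\alpha$ for $s^2=1/c$ and every fixed $L>0$.

Put $\mu=c/L$. Since $\Psi_s(L)\le(1+1/c)L^2$, the event is empty unless $\mu^2<c+1$, which we now assume. Define
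$$t=\mu(Z+\mu),\qquad n=\mu(L+Z)=c-\mu^2+t,\qquad d=R-n,\qquad\kappa=\mu^2/n.$$
Then $\mu(Z+v)=t+\kappa d$ and $v^2=\mu^2+2\kappa d+\kappa d^2/n$. So (7) becomes
$$d\,\Lambda>t^2-t,\qquad \Lambda=1+2\kappa(1-t)+\kappa(1-\mu^2)\,d/n. \tag{8}$$
Because $R>0$, the inequality $d\le0$ implies $n>0$ and $-1<d/n\le0$.

**Step (1): lower bounds for $d$ on the event (8).**

(a) *If $t<0$, then $d>0$.* Otherwise $\Lambda\ge1+\kappa$, so $d\Lambda\le0<t^2-t$.

(b) *If $0\le t\le1$ and $d<0$, then $d\ge(t^2-t)/(1+a_+)$, where $a_+=2\kappa(1-t)(1-t/n)_+$.* It suffices to show $\Lambda\ge1+a_+$. This is immediate for $\mu\ge1$. For $\mu<1$ we have $n>c-1$ and $\Lambda\ge1-\kappa\ge1/2$. Then (8) gives $|d|\le2t(1-t)$, and inserting this in $\Lambda$ gives the claim.

(c) *If $t>1$, then $d>t^2-t$.* Here $n>0$. With $w=t+\kappa d$, (8) is equivalent to
$$(w-t)(c+w)>\mu^2w(w-1),\qquad\text{where } c+w=n+\kappa R>0.$$
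If $d\le0$, this forces $0<w<1$ and $t-w<\mu^2w(1-w)/(c+w)<1-w$, which contradicts $t>1$.

If $0<d\le t^2-t$, then $\Lambda\le1-\kappa(t-1)\{2-(1-\mu^2)_+\,t/n\}\le1$, since $n>t$ when $\mu<1$. This contradicts (8).

(d) *If $\mu^2<3/2$ and $t=-x\in[-3,0)$, then $d\ge x(1+x)/(1+a_-)$, where $a_-=\kappa(1+x)(2+x/n)$.* Here $n>0$, and $d>0$ by (a). If $d<x(1+x)$, then $\Lambda\le1+a_-$, and (8) gives the claim.

Define $d_*(t)=t^2-t$ for $t\ge0$ and $d_*(t)=0$ for $t<0$. When $\mu^2<3/2$, replace $d_*$ on $[-3,1]$ by the sharper bounds in (b) and (d). We have shown that (8) implies $R\ge c+d_*(t)+t-\mu^2$.

**Step (2): reduction to one Gaussian integral.** For $k\ge2$, the $\chi^2_k$ survival function is log-concave on $\mathbb R$, and its hazard rate $\eta$ at $c$ lies in $(0,1/2]$. Hence $\mathbb P(R\ge c+x)\le\alpha e^{-\eta x}$ for all real $x$. By Jensen's inequality,
$$\mathbb P(\Psi_s(L)>c)\le\alpha J^{2\eta},\qquad J=\mathbb E\,e^{-(d_*(t)+t-\mu^2)/2}=\mathbb E\,\psi(\mu Z),$$
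where $\psi(t)=e^{(t-d_*(t))/2}$. The last equality uses $\phi(z-\mu)=\phi(z)e^{\mu z-\mu^2/2}$. It remains to show $J\le1$.

If $d_*(t)$ were equal to $t^2-t$ everywhere, $J$ would equal
$$J_0=\sqrt{1-\varsigma^2}\,e^{\varsigma^2/2},\qquad \varsigma^2=\frac{\mu^2}{1+\mu^2}.$$
Equivalently,
$$-\log J_0=\frac12\int_0^{\mu^2}\frac{z\,dz}{(1+z)^2}. \tag{9}$$

**Step (3): the case $\mu^2\ge3/2$.** Direct integration gives
$$J=J_0\Phi(\varsigma)+e^{\mu^2/8}\Phi(-\mu/2).$$
The second term equals $\mathbb E(e^{\mu Z/2};Z<0)$, so it decreases in $\mu$. The logarithmic derivative of the first term in $\varsigma$ is $-\varsigma^3/(1-\varsigma^2)+\phi(\varsigma)/\Phi(\varsigma)$, which is below $-1.1+0.8<0$ in this range. At $\mu^2=3/2$ the two terms are below $0.667$ and $0.326$. So $J<1$.

**Step (4): the case $\mu^2<3/2$.** Put $m=c-\mu^2\ge11$ and $\kappa_0=\mu^2/m$. For $x>0$ define
$$\mathrm{loss}(x)=\psi(-x)-e^{-x-x^2/2},\qquad \mathrm{gain}(x)=e^{x-x^2/2}-\psi(x)\ge0.$$
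Then $J-J_0=\frac12\mathbb E\,(\mathrm{loss}-\mathrm{gain})(\mu|Z|)$.

For $x>3$ we have $\mathrm{loss}(x)\le e^{-3/2}(x/3)^4$. This range contributes at most $0.0042\mu^4$ to $J-J_0$.

For $x\le3$, put $z=x/(m-x)$ and $d_*=d_*(-x)$. Then
$$a_-=2\kappa_0(1+x)(1+z)(1+z/2)\le2\kappa_0(1+x)e^{3z/2},$$
and therefore
$$\mathrm{loss}(x)=e^{-(x+d_*)/2}\big(1-e^{-a_-d_*/2}\big)\le\kappa_0(1+x)\,e^{-x/2+3z/2}\,d_*e^{-d_*/2}. \tag{10}$$

*Suppose $1/2\le\mu^2<3/2$.* Then $z\le x/8$. Since $d_*e^{-d_*/2}\le2/e$ and $(1+x)e^{-5x/16}\le1.61$, (10) gives $\mathrm{loss}(x)\le1.19\kappa_0$. Hence
$$J-J_0\le0.595\mu^2/11+0.0042\mu^4\le0.061\mu^2.$$
The right side of (9) exceeds $0.036$ at $\mu^2=1/2$, and its slope in $\mu^2$ is at least $1/9$ on this range. So $-\log J_0\ge0.072\mu^2$, which gives $1-J_0\ge0.068\mu^2$. Thus $J<1$.

*Suppose $\mu^2<1/2$.* Then $m\ge12$ and $z\le x/9$. Since $d_*\le x(1+x)$, we have $d_*e^{-d_*/2}\le d_*/(1+d_*/2)\le x(1+x)/(1+x/2)$. By (10),
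$$\mathrm{loss}(x)\le\frac{\kappa_0x(1+x)^2}{(1+x/2)(1+x/3)}\le\kappa_0x\,(1+7x/6).$$

For $x\le1$ we have $a_+=2\kappa_0(1-x)(1+x/m)^{-2}$. Put $\Delta=x(1-x)a_+/(1+a_+)$. Then
$$\mathrm{gain}(x)=e^{x-x^2/2}\big(1-e^{-\Delta/2}\big)\ge e^{x/2}\frac{\Delta/2}{1+\Delta/2}=\frac{e^{x/2}\,x(1-x)a_+/2}{1+a_+\{1+x(1-x)/2\}}.$$
The last denominator is at most $1+2\kappa_0$. Also $e^{x/2}(1+x/m)^{-2}\ge1+x/3$ and $1\ge(1-x)^2(1+x/3)\ge1-5x/3$. Hence
$$\mathrm{gain}(x)\ge\kappa_0x\,(1-5x/3-2\kappa_0).$$
This also holds for $x>1$, where the right side is negative. Combining the bounds,
$$J-J_0\le\frac{17}{12}\kappa_0\mu^2+\kappa_0^2\mu\sqrt{2/\pi}+0.0042\mu^4\le0.127\mu^4.$$
By (9), $-\mu^{-4}\log J_0$ decreases in $\mu$, and it exceeds $0.144$ at $\mu^2=1/2$. So $1-J_0\ge0.14\mu^4$, and again $J<1$. ∎
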